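# Neyman-Scott Posteriors in the Plane Have a Single Phase, and Collapsed Gibbs Sampling Finds It in a Bounded Number of Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyman-Scott processes (NSPs) are mixture models whose number of clusters grows with the observation window. Wang, Degleris, Williams and Linderman proposed a collapsed Gibbs sampler for them, but it has not been known how its accuracy scales with the size of the dataset. The obstacle is that overlapping clusters make the posterior an interacting random field, which could have several phases. We prove that on the line and in the plane it has only one, at every parameter value and for arbitrary marks. In higher dimensions the same holds at all but countably many rates. We deduce that, under the model, a single run of the sampler estimates local posterior probabilities to any fixed average accuracy in a number of sweeps that does not depend on the size of the dataset. No separation between clusters is assumed, and the sampler may start with every point unclustered. The result also justifies splitting the window among processors.

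## 1 Introduction

Clusters in spatial data usually overlap. Consider a map of seedlings, each descended from an unobserved parent tree. A seedling between two clumps could belong to either. Assigning it to the first shifts the inferred position of that parent, which changes the likely assignments on the far side of the clump, and so on. When the clumps are dense, such chains of influence extend across the whole forest.

Neyman-Scott processes [1] are the standard model for these data. Wang et al. [2] showed that, with gamma weights, the posterior over partitions can be explored by a collapsed Gibbs sampler like that of Neal [3], which reassigns one data point at a time. They found that it performs well in practice. They also proposed dividing the window among processors, expecting the edge effects to be negligible.

Whether these methods scale depends on whether the chains of influence die out. If they do not, the posterior has several *phases*: families of partitions that are each locally in equilibrium but disagree throughout the window. A local sampler may then stay in one phase and report the wrong uncertainty everywhere. This happens in other well-specified planar models. Rebeschini and van Handel [4] give an example with independent latent variables and local, noisy observations.

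Existing results do not settle the matter for NSPs. Convergence results for cluster process samplers concern a fixed dataset [5, 6]. Collapsed Gibbs samplers for Gaussian mixtures can mix very slowly [7]. Bounds that are uniform in the data size are known for hierarchical models [8], but there the groups are conditionally independent. The closest result is that of El Alaoui and Montanari [9], who show that distant labels are irrelevant for estimation on amenable graphs. They assume that a random fraction of the true labels is revealed, and their result holds for almost every value of that fraction.

Here we prove that the NSP posterior has a single phase in dimensions one and two, with no side information and no exceptional parameters (Theorem 1). We then show that it is insensitive to arbitrary boundary conditions and to adversarial deletion of a small fraction of the data (Theorem 2). Finally, we prove that the collapsed Gibbs sampler needs only a bounded number of sweeps (Theorems 3 and 4).

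The key observation is that revealing a random fraction of the clusters of an NSP leaves another NSP, with a lower rate. This lets us combine two ideas from elsewhere. One is the information bound for randomly revealed variables [9, 10]. The other is the Imry–Ma argument [11], made rigorous by Aizenman and Wehr [12] and quantitative in [13], which compares fluctuations in the bulk of a region with the size of its boundary. Those theorems concern spin systems in an independent random field, whereas here the disorder is the data itself. An analogy between revealed variables and random fields also appears in the physics of glasses [14]. Our analysis of the sampler builds on Holley's free energy method [15]; see also [16].

## 2 Neyman-Scott Processes

A data point $x$ consists of a location in $\mathbb R^d$ and a mark in a standard Borel space. Distances and membership in regions refer to the location. We write $dx$ for Lebesgue measure times a $\sigma$-finite measure on marks.

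Latent events $(m_l,w_l,\theta_l)$ form a Poisson process with intensity $\nu\,dm\,\mathrm{Ga}(w\mid\alpha,\beta)\,dw\,p(d\theta)$, where $m\in\mathbb R^d$. Given these, the data $X$ form a Poisson process with intensity
$$\lambda(x)=\nu\lambda_0(x)+\sum_l w_l\,p(x\mid m_l,\theta_l),$$
where each $p(\cdot\mid m,\theta)$ is a probability density. The *rate* $\nu>0$ scales both the latent events and the background, which may be zero.

**Assumption 1.** The background $\lambda_0$ is an integrable function of the mark alone. The density $p(x\mid m,\theta)$ is unchanged when $x$ and $m$ are translated together, and
$$\sup_\theta\int |x-m|^{d+2}\,p(x\mid m,\theta)\,dx<\infty .$$

This assumption is in force throughout. It covers the spike train and document models of [2] with their global parameters fixed. It also covers their planar Gaussian model once the prior on covariances is restricted to a bounded set.

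### 2.1 The partition distribution

A *cluster* is a nonempty set of points generated by one latent event. We also treat each background point as a cluster by itself, with a flag marking it as background. The true partition $\eta$ of $X$ is then a Poisson process of clusters. With respect to $dx_1\cdots dx_k/k!$ on clusters of size $k$, its intensity is $\psi(c)=\nu\lambda_0(x)$ for a flagged point $x$, and otherwise
$$\psi(c)=\nu\Big(\frac{\beta}{1+\beta}\Big)^{\alpha}\frac{\Gamma(|c|+\alpha)}{\Gamma(\alpha)(1+\beta)^{|c|}}\int\prod_{x\in c}p(x\mid m,\theta)\,dm\,p(d\theta).\tag{1}$$
For a finite set $A$, define a distribution on its partitions by
$$\pi_A(\mathcal C)=\frac{\psi(\mathcal C)}{\Psi(A)},\qquad \psi(\mathcal C)=\prod_{c\in\mathcal C}\psi(c).$$
This is the collapsed posterior of [2], with a homogeneous prior on locations. Almost surely, the normalizer $\Psi(A)$ is positive and finite for every finite $A\subset X$.

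### 2.2 Partitions in a finite region

All cubes are axis-parallel and have side at least one. We write $A_B$ for the points of $A$ in a region $B$. For a partition $\mathcal C$, let $\mathcal C[B]$ be the collection of its clusters that are contained in $B$. Let $\mathcal C|_U$ be the partition, with flags, that it induces on the points in $U$. If $\mathcal C$ has law $q$, then $q|_U$ denotes the law of $\mathcal C|_U$. Total variation distance is written $\|\cdot\|$ and takes values in $[0,1]$.

A cluster *crosses* $B$ if it has points both inside and outside $B$. Split $X_B$ into the set $X_B^\circ$ covered by $\eta[B]$ and the set $Z_B$ of points in crossing clusters. We use three elementary facts.

* **(P1)** The collection $\eta[B]$ is independent of the other clusters. Given $X_B^\circ$, its law is $\pi_{X_B^\circ}$.
* **(P2)** Under $\pi_A$, given the clusters not contained in $B$, the remaining points $A'$ are partitioned according to $\pi_{A'}$. For several disjoint regions, these partitions are conditionally independent.
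* **(P3)** Let $\mathcal C$ be a random partition of $A$, let $\mathcal C'\subseteq\mathcal C$, and let $\Pi$ be a law on partitions of $A_U$. Then the law of $\mathcal C|_U$ is at least as close to $\Pi$ as the law of $\mathcal C'|_U$ is.

The first two follow from the Poisson property and the product form of $\pi_A$. The third holds because $\mathcal C'|_U=\mathcal C|_U$ whenever $\mathcal C'$ covers $A_U$.

## 3 The Posterior Has a Single Phase

Let $\Pi_U(X_B)$ be the exact posterior law of $\eta|_U$ given the data in $B\supseteq U$. As $B$ grows, this converges to $\Pi_U(X)$ by the martingale convergence theorem, so distant *data* do not matter. A Gibbs sampler also conditions on distant *assignments*. We measure their influence by
$$e(U,B)=\mathbb E\,\big\|\pi_{X_B^\circ}|_U-\Pi_U(X_B)\big\| .$$
This compares an observer who knows all the data and every cluster not contained in $B$ with one who sees only $X_B$. By (P1), (P3) and Jensen's inequality,
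$$\mathbb E\,\|\Pi_U(X_W)-\Pi_U(X_B)\|\le e(U,B)\qquad\text{for all }W\supseteq B.\tag{2}$$
We say that the posterior *has a single phase* if $\inf_B e(U,B)=0$ for every cube $U$, where the infimum is over cubes $B\supseteq U$.

**Theorem 1.** *If $d\le2$, the posterior has a single phase at every rate $\nu$. If $d\ge3$, it has a single phase at all but countably many rates.*

### 3.1 Trading the boundary for a change of rate

Let $B$ have side $L$. For each candidate cluster $c\subseteq X_B$, put
$$f_c=\mathbb P(c\in\eta[B]\mid X_B),\qquad g_c=\mathbb P(c\in\eta[B]\mid X_B,Z_B).$$
The two observers have Bayes risks
$$R_L(\nu)=\mathbb E\sum_c f_c(1-f_c),\qquad R_L^\circ(\nu)=\mathbb E\sum_c g_c(1-g_c),$$
and $R_L-R_L^\circ=\mathbb E\sum_c(g_c-f_c)^2$. The first lemma says that knowing the boundary is worth no more than a slight decrease in the rate.

**Lemma 1.** *For each $\nu$ there is a constant $C$ such that, for all $L\ge1$ and $\nu<\nu'\le2\nu$,*
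$$R_L(\nu)\le R_L^\circ(\nu')+\frac{C\,L^{d-1}}{\log(\nu'/\nu)} .$$

The second says that a change of rate comparable to the Poisson fluctuations has no effect on the risk per unit volume.

**Lemma 2.** *There is a finite number $\rho(\nu)$ such that, for every fixed $t\ge0$,*
$$L^{-d}R_L^\circ\big(\nu(1+tL^{-d/2})\big)\to\rho(\nu)\qquad\text{as }L\to\infty .$$

Suppose $d\le2$ and take $\nu'=\nu(1+tL^{-d/2})$ in Lemma 1. After division by $L^d$, the error term is at most $2CL^{d/2-1}/t\le 2C/t$. Letting $L\to\infty$ and then $t\to\infty$ gives $\limsup L^{-d}R_L(\nu)\le\rho(\nu)$. Hence
$$L^{-d}\,\mathbb E\sum_c(g_c-f_c)^2\to0.\tag{3}$$

In any dimension, fixing $\nu'$ instead gives $\rho(\nu)\le\limsup L^{-d}R_L(\nu)\le\rho(\nu')$. Thus $\rho$ is nondecreasing, and (3) holds outside its countably many discontinuities. Appendix A proves the lemmas and deduces Theorem 1 from (3).

### 3.2 Arbitrary boundary conditions

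Theorem 1 concerns the boundary condition supplied by the true partition. A sampler that is out of equilibrium can produce any boundary condition. By (P2), a boundary condition acts on a cube by removing the points that belong to crossing clusters, so we control all small removals at once.

**Theorem 2.** *Suppose the posterior has a single phase. For every cube $U$ and $\varepsilon>0$ there is a $\delta>0$ such that, for all cubes $B$ of sufficiently large side $L$,*
$$\mathbb E\max_{\substack{A\subseteq X_B\\|X_B\setminus A|\le\delta L^d}}\ \frac1{L^d}\sum_{u\in\mathbb Z^d:\ U+u\subseteq B}\big\|\pi_A|_{U+u}-\Pi_{U+u}(X)\big\|\le\varepsilon .$$

The removed points may lie anywhere in $B$ and may be chosen after seeing the data.

## 4 Bayesian Inference in a Bounded Number of Sweeps

We observe $X_W=\{x_1,\dots,x_N\}$ in the window $W=[0,T)^d$. The following is the collapsed Gibbs sampler of [2] with its hyperparameters held fixed. The points may be listed in any order, which may depend on the data.

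> **Algorithm 1.** Draw a partition from $q_0$. For $s=1,2,\dots$:
>
> 1. For $n=1,\dots,N$, take $x_n$ out of its cluster and reassign it to
>    * the background, with weight $\nu\lambda_0(x_n)$;
>    * an existing unflagged cluster $c$, with weight $\psi(c\cup\{x_n\})/\psi(c)$;
>    * a new cluster, with weight $\psi(\{x_n\})$.
> 2. Record the current partition as $\mathcal C^{(s)}$.
> 3. Optionally, apply split-merge moves or any other Markov kernel that preserves $\pi_{X_W}$.

The initial law $q_0$ may depend on the data and on any other randomness. We say that a random law $q$ has *cost at most* $K$ if
$$\mathbb E\,\mathrm{KL}(q\,\|\,\pi_{X_W})\le KT^d .$$
This allows the sampler to start from a partition of exponentially small posterior probability. In particular, it allows the initialization of [2], which puts every point in the background.

**Proposition 1.** *Start with every point in the background and let $\psi_0=\nu\lambda_0$, or start with every point in its own cluster and let $\psi_0(x)=\psi(\{x\})$. The cost is bounded uniformly in $T$ if $\mathbb E\int_{[0,1]^d}\lambda\log^+(\lambda/\psi_0)\,dx<\infty$.*

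The condition holds, for example, when $p$ and $\lambda_0$ are bounded and $\log^+(1/\psi_0)$ has finite mean at a typical data point.

Let $q_s$ be the law of $\mathcal C^{(s)}$ given the data and $q_0$. Let $\hat q_S$ be the empirical distribution of the samples $\mathcal C^{(1)},\dots,\mathcal C^{(S)}$ from one run.

**Theorem 3.** *Suppose the posterior has a single phase, as it always does when $d\le2$. Fix a cube $U$, $\varepsilon>0$ and $K<\infty$. There are constants $S_0$ and $T_0$ such that the following hold for every $T\ge T_0$, every $q_0$ of cost at most $K$, and every region $W'\supseteq W$.*

*(a) For all but at most $S_0$ values of $s$,*
$$\frac1{T^d}\sum_{u\in\mathbb Z^d:\ U+u\subseteq W}\mathbb E\,\big\|q_s|_{U+u}-\Pi_{U+u}(X_{W'})\big\|\le\varepsilon .$$

*(b) For every $S\ge S_0$, the same bound holds with $\hat q_S$ in place of $q_s$.*

With $W'=W$, part (b) says that $O(N)$ single-point updates estimate the exact posterior law of the partition around a typical location. This includes the co-occupancy probabilities of nearby points, which [2] uses to summarize uncertainty.

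Taking $W'$ larger than $W$ gives the guarantee for parallel inference. Cut a window $W'$ into cubes of side $T$, and run the sampler separately on each. The average error relative to the posterior given all of $X_{W'}$ is at most $\varepsilon+O(1/T)$, however many cubes there are.

For the number of clusters, no rate needs to be excluded. Let $k(\mathcal C)$ count the unflagged clusters of $\mathcal C$.

**Theorem 4.** *Fix any $d$, $\nu$, $\varepsilon>0$ and $K<\infty$. There are $S_0$ and $T_0$ such that, for $T\ge T_0$ and $q_0$ of cost at most $K$, all but at most $S_0$ values of $s$ satisfy $\mathbb E\,|k(\mathcal C^{(s)})-k(\eta|_W)|\le\varepsilon T^d$.*

Both theorems remain true when the sampler uses consistent estimates of $\nu$, $\alpha$, $\beta$ and the background level (Appendix B.4).

## 5 Discussion

In time and in the plane, overlap between clusters can make the partition uncertain, but it cannot make local inferences depend on distant assignments. As a result, the number of sweeps needed for a given accuracy stays bounded as the dataset grows.

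The guarantees have limits. They concern spatial averages of local errors, and do not bound the mixing time in total variation on the whole window. The constant $S_0$ is not explicit, and it can be large. With a background and no marks, the chance of opening a new cluster is exponentially small in $\alpha$ when $\beta$ is fixed, which is the regime where [2] recommends split-merge moves. We also assume that the model is correct, and we do not analyze hyperparameter updates inside the sampler.

We do not know whether exceptional rates occur when $d\ge3$. The analogy with random field models suggests that they can.

## Appendix A. Proofs for the Posterior

Constants $C$ may depend on the model and on $U$, and subscripts show further dependence. Cluster sizes are negative binomial, so they have an exponential moment. By Assumption 1, the expected number of points per unit volume whose cluster has diameter greater than $r$ is at most
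$$C(1+r)^{-d-2}.\tag{4}$$
Let $B$ be a cube of side $L$. Integrating (4) over the distance to $\partial B$ shows that the clusters crossing $B$ contain $O(L^{d-1})$ points in expectation. With probability tending to one, they all lie in the concentric cube $3B$. Also, $\mathbb E|X_B|^2\le CL^{2d}$.

We use the Mecke formula [17, Chapter 4]. For a Poisson process $\xi$ with intensity measure $\mu$ and any $F\ge0$,
$$\mathbb E\sum_{D\subseteq\xi,\ |D|=j}F(D,\xi\setminus D)=\frac1{j!}\int\mathbb E\,F(\{z_1,\dots,z_j\},\xi)\,\mu(dz_1)\cdots\mu(dz_j).$$

### A.1 Proof of Lemma 1

Generate the process at rate $\nu'$. Give each cluster of $\eta[B]$ an independent unit exponential clock, and announce the cluster when its clock rings. Stop at time $t^*=\log(\nu'/\nu)$.

One observer knows $X_B$ and the announcements, and a second also knows $Z_B$. Let $f_c(t)$ and $g_c(t)$ be their conditional probabilities that $c$ belongs to $\eta[B]$ and is still unannounced at time $t$. Set
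$$r(t)=\mathbb E\sum_c f_c(t)(1-f_c(t)),\qquad r^\circ(t)=\mathbb E\sum_c g_c(t)(1-g_c(t)).$$
These are expected sums of conditional variances of the indicators $\mathbb I[c\in\eta[B]]$, so they decrease when information is added. In particular, $r^\circ(t)\le r^\circ(0)=R_L^\circ(\nu')$.

At time $t^*$, select each crossing cluster independently with probability $1-\nu/\nu'$, and show the first observer its points in $B$. The clusters that remain hidden form the model at rate $\nu$, independently of everything shown. Hence $r(t)\ge r(t^*)\ge R_L(\nu)$. For $t\le t^*$ we therefore have
$$\mathbb E\sum_c\big(g_c(t)-f_c(t)\big)^2=r(t)-r^\circ(t)\ge R_L(\nu)-R_L^\circ(\nu').$$

Given $X_B$, the announcements form a point process in time with finitely many marks $c$. Its conditional intensities are $f_c(t)$, and they become $g_c(t)$ if $Z_B$ is also given. By the likelihood formula for such processes [18, Section 7.3], the conditional mutual information is
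$$I(Z_B;\text{announcements}\mid X_B)=\int_0^{t^*}\mathbb E\sum_c\Big[g_c(t)\log\frac{g_c(t)}{f_c(t)}-g_c(t)+f_c(t)\Big]dt .$$
Since $g\log(g/f)-g+f\ge(g-f)^2/2$ on $[0,1]^2$, this is at least $\frac12t^*\big(R_L(\nu)-R_L^\circ(\nu')\big)$.

The mutual information is at most the Shannon entropy $H(Z_B\mid X_B)$. We bound this by the cross-entropy relative to a random subset of $X_B$ that contains each $x$ independently with probability $a(x)=(2+\mathrm{dist}(x,\partial B))^{-2}$. By (4),
$$H(Z_B\mid X_B)\le\mathbb E\sum_{x\in Z_B}\log\frac1{a(x)}+2\,\mathbb E\sum_{x\in X_B}a(x)\le CL^{d-1}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\rho=\sup_{\ell\ge1}\ell^{-d}R_\ell^\circ(\nu)$, which is at most the intensity of $X$. Given $X_B^\circ$, draw $\eta'$ from $\pi_{X_B^\circ}$ independently of $\eta[B]$. Then $\eta'$ has the same law as $\eta[B]$. Define
$$D=\frac{|\eta[B]\,\triangle\,\eta'|}{2L^d},\qquad\text{so that}\qquad \mathbb ED=L^{-d}R_L^\circ(\nu)\le\rho .$$

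We first show that $D$ concentrates at $\rho$. Fix $\ell$ and pack $\lfloor L/\ell\rfloor^d$ disjoint cubes $b$ of side $\ell$ into $B$. Condition on $X_B^\circ$ and on those clusters of the two partitions that are not contained in any small cube. By (P2), all the $\eta[b]$ and $\eta'[b]$ are now independent. The sum $\sum_b|\eta[b]\triangle\eta'[b]|$ therefore has conditional variance at most $4\sum_b|X_b|^2=O_P(L^d)$.

Let $h_c$ and $h'_c$ be the conditional probabilities that a candidate $c\subseteq X_b$ belongs to the two partitions. It lies in their symmetric difference with probability
$$h_c(1-h'_c)+h'_c(1-h_c)\ \ge\ h_c(1-h_c)+h'_c(1-h'_c).$$
The variable $\sum_{c\subseteq X_b}h_c(1-h_c)$ is a function of $\eta[b]$. Unconditionally, these variables are independent and identically distributed over $b$, with mean $R_\ell^\circ(\nu)$. The same holds for $\eta'$. The law of large numbers gives $D\ge\ell^{-d}R_\ell^\circ(\nu)-o_P(1)$.

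Since $\ell$ is arbitrary, $\mathbb E(\rho-D)^+\to0$. Together with $\mathbb ED\le\rho$, this gives $D\to\rho$ in $L^1$. The variable $2L^dD$ is at most a sum of two Poisson variables with means $O(L^d)$. So all moments of $D$ are bounded, and $D\to\rho$ in $L^2$.

Now multiply the rate by $1+\epsilon$, where $\epsilon=tL^{-d/2}$. The likelihood ratio for $\eta[B]$ is $\Lambda(\mathcal C)=(1+\epsilon)^{|\mathcal C|}e^{-\epsilon M}$, where $M=\mathbb E|\eta[B]|\le CL^d$. For each real $j$,
$$\mathbb E\Lambda^j=\exp\big\{M\big((1+\epsilon)^j-1-j\epsilon\big)\big\}$$
is bounded in $L$. The likelihood ratio for the pair $(\eta[B],\eta')$ is
$$\frac{\Lambda(\eta[B])\,\Lambda(\eta')}{\mathbb E[\Lambda(\eta[B])\mid X_B^\circ]},$$
which is bounded in $L^2$ by the Hölder and Jensen inequalities. By Cauchy–Schwarz, $\mathbb E|D-\rho|\to0$ at the new rate too. At that rate, $\mathbb ED=L^{-d}R_L^\circ(\nu(1+\epsilon))$. $\square$

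### A.3 Proof of Theorem 1

It remains to show that (3) implies a single phase. For $U\subseteq B$, put
$$\delta_U(\eta)=\sum_{c\text{ meets }U}|g_c-f_c|\ \le\ 2|X_U| .$$
Candidates of diameter greater than $r$ contribute at most $C(1+r)^{-d-2}$ in expectation. The event that the $r$-neighborhood of $U$ contains more than $n$ points contributes an amount that vanishes as $n\to\infty$, uniformly in $B$. Outside that event, at most $2^{n+1}$ candidates remain. Each meets at most $C_r$ integer translates of $U$. So Cauchy–Schwarz and (3) give
$$L^{-d}\sum_{u:\ U+u\subseteq B}\Big(\mathbb E\,\delta_{U+u}+\mathbb P(Z_B\text{ meets }U+u)\Big)\to0 ,$$
where the second term is handled by $\mathbb E|Z_B|=O(L^{d-1})$. By stationarity, we can choose $B\supseteq U$ with both $\mathbb E\delta_U$ and $\mathbb P(Z_B\text{ meets }U)$ arbitrarily small.

We now pass from single clusters to the joint law. Given $X_B$, the probability that $\eta[B]=\mathcal C$ is proportional to $\psi(\mathcal C)$ times the density of $Z_B$ at the uncovered points. Conditioning on the presence of some clusters is therefore the same as deleting their points from the data. The same is true of $\pi_{X_B^\circ}$.

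Suppose $Z_B$ misses $U$, and couple these two laws in steps. At each step, take the first point of $X_U$ that is not yet covered, and optimally couple the cluster in $B$ that contains it. If the clusters $D$ have been found so far, the step fails with probability at most $\delta_U(\eta\setminus D)$. If no step fails, the partitions of $X_U$ agree.

By (P1), the draw from $\pi_{X_B^\circ}$ may be taken to be $\eta[B]$. Summing over all subsets $D$ of the clusters of $\eta[B]$ that meet $U$, we get
$$e(U,B)\le\mathbb P(Z_B\text{ meets }U)+\mathbb E\sum_D\delta_U(\eta\setminus D).$$
By the Mecke formula, the last term is at most $e^{\mathbb E|X_U|}\,\mathbb E\delta_U$. $\square$

### A.4 Proof of Theorem 2

We first show that deleting a few points cannot make the data atypical. This holds at every rate.

**Lemma 3.** *Let $\mathcal B_L$ be sets of point patterns with $\mathbb P(X_B^\circ\in\mathcal B_L)\le e^{-aL^d}$ for some $a>0$ and all large $L$. For small enough $\delta>0$, with probability tending to one, no $A\subseteq X_B$ with $|X_B\setminus A|\le\delta L^d$ belongs to $\mathcal B_L$.*

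*Proof.* Label each data point by its parent event, or as background. Given the latent events, the labeled points form a Poisson process. Let $E$ be the event that no cluster crosses $B$ and $X_B\in\mathcal B_L$. Then $\mathbb P(E)\le e^{-aL^d}$.

With probability tending to one, the crossing clusters lie in $3B$ and contain at most $\delta L^d$ points. By Chebyshev's inequality we may also assume $\int_{3B}\lambda\le C_1L^d$, with $C_1$ independent of $\delta$.

Suppose in addition that some $A$ as in the statement belongs to $\mathcal B_L$. Delete $X_B\setminus A$, and delete the points of crossing clusters that lie outside $B$. This removes at most $2\delta L^d$ points from $3B$ and leaves a configuration in $E$. By the Mecke formula, given the latent events, the expected number of deletions with this property is at most
$$\mathbb P(E\mid\text{latent events})\sum_{j\le2\delta L^d}\frac{(C_1L^d)^j}{j!}\ \le\ \mathbb P(E\mid\text{latent events})\Big(\frac{eC_1}{2\delta}\Big)^{2\delta L^d}.$$
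For small $\delta$, the expectation of the right side tends to zero. $\square$

Choose a cube $b\supseteq U$ with $e(U,b)\le\varepsilon$. For a partition $\mathcal C$ of a set $A$, let $A'$ be the set covered by $\mathcal C[b+u]$, and define
$$h_u(\mathcal C)=\big\|\pi_{A'}|_{U+u}-\Pi_{U+u}(A_{b+u})\big\| .$$
Here we use a fixed version of the posterior as a function of the data in $b+u$, and put $h_u=1$ where either law is undefined. Then $\mathbb Eh_u(\eta)\le\varepsilon$. Let $H=\sum_{u:\,b+u\subseteq B}h_u\le L^d$. Since $h_u$ depends only on the clusters meeting $b+u$, removing clusters with $n$ points in total changes $H$ by at most $C_bn$.

Let $\eta^r$ consist of the clusters of diameter at most $r$. For large $r$, the variables $h_u(\eta^r)$ have means at most $2\varepsilon$, and they have a finite range of dependence. They equal $h_u(\eta^r[B])$ for all but $O(L^{d-1})$ of the terms of $H$. Hoeffding's inequality, applied on each coset of a sparse sublattice, shows that $\mathbb P(H(\eta^r[B])>3\varepsilon L^d)$ is exponentially small in $L^d$.

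Let $n$ be the number of points in $\eta[B]\setminus\eta^r$, and let $c_0$ be the cluster of a latent event at the origin. For a small fixed $\gamma>0$,
$$\log\mathbb Ee^{\gamma n}\le\nu L^d\,\mathbb E\big[e^{\gamma|c_0|};\ \mathrm{diam}\,c_0>r\big].$$
The last expectation vanishes as $r\to\infty$. So for large $r$, the probability that $C_bn>\varepsilon L^d$ is exponentially small, and hence so is $\mathbb P(H(\eta[B])>4\varepsilon L^d)$.

By (P1) and Markov's inequality, Lemma 3 applies to $\mathcal B_L=\{A:\mathbb E_{\pi_A}H>5\varepsilon L^d\}$. Take $A\subseteq X_B$ with $|X_B\setminus A|\le\delta L^d$ and $A\notin\mathcal B_L$. For all but $C_b\delta L^d+O(L^{d-1})$ of the translates in the theorem, we have $b+u\subseteq B$ and $A_{b+u}=X_{b+u}$. For these translates, (P2), (P3) and convexity give
$$\big\|\pi_A|_{U+u}-\Pi_{U+u}(X_{b+u})\big\|\le\mathbb E_{\pi_A}h_u .$$
Replacing $\Pi_{U+u}(X_{b+u})$ by $\Pi_{U+u}(X)$ adds a term that does not depend on $A$ and has mean at most $\varepsilon$, by (2). The expectation in the theorem is therefore at most $6\varepsilon+C_b\delta+o(1)$. Decreasing $\delta$ and rescaling $\varepsilon$ completes the proof. $\square$

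## Appendix B. Proofs for the Sampler

Write $\pi=\pi_{X_W}$. Every step of Algorithm 1 preserves $\pi$. Relative entropy to $\pi$ therefore never increases, and every $q_s$ has cost at most $K$.

### B.1 Sampled clusters stay small

**Lemma 4.** *For every $K$ and $\varepsilon>0$ there is an $R$ such that, for large $T$ and every $q$ of cost at most $K$, the expected number of points in clusters of diameter greater than $R$ is at most $\varepsilon T^d$.*

*Proof.* Let $\Phi$ be a translation-invariant function of clusters, with $0\le\Phi(c)\le|c|$, that vanishes on singletons. Write $\Phi(\mathcal C)=\sum_{c\in\mathcal C}\Phi(c)$. Suppose that $t>0$ satisfies $\nu\,\mathbb E[e^{t\Phi(c_0)}-1]\le1$. Then $\mathbb Ee^{t\Phi(\eta[W])}\le e^{T^d}$.

By (P1), Markov's inequality and Lemma 3, we have $\mathbb E_\pi e^{t\Phi}\le e^{2T^d}$ with probability tending to one. On that event, the entropy inequality gives $t\,\mathbb E_q\Phi\le\mathrm{KL}(q\|\pi)+2T^d$. Off it, we use $\Phi\le N$. Uniformly in $q$,
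$$T^{-d}\,\mathbb E\,\mathbb E_q\Phi\le (K+2)/t+o(1).\tag{5}$$

Let $\Phi_1(c)$ be the least number of points of $c$ outside a ball of radius $r$. Let $p_r$ be the supremum over $\theta$ of the probability of a displacement longer than $r$. Then $p_r\to0$, and
$$\mathbb Ee^{t\Phi_1(c_0)}\le\mathbb E\exp\{wp_r(e^t-1)\}\to1\qquad\text{as }r\to\infty .$$
So (5) applies to $\Phi_1$ with any given $t$, once $r$ is large. Likewise, it applies to $\Phi_2(c)=\mathbb I[\mathrm{diam}\,c>R]$ with any given $t$, once $R$ is large.

Apart from at most $\Phi_1(\mathcal C)$ points, the clusters of diameter greater than $R$ lie in $C_r\Phi_2(\mathcal C)$ unit cubes $Q$. By Cauchy–Schwarz, they contain at most
$$\Phi_1(\mathcal C)+\Big(C_r\Phi_2(\mathcal C)\sum_{Q\text{ meets }W}|X_Q|^2\Big)^{1/2}$$
points. Choose first $r$ and then $R$. $\square$

### B.2 Most sweeps are in local equilibrium

Tile $\mathbb R^d$ by cubes $B$ of side $L$. Let $q_s^B$ be the law of $\mathcal C[B]$ when $\mathcal C\sim q_s$. Let $\mathcal M_B(\delta)$ be the set of mixtures of the laws $\pi_A$, over $A\subseteq X_B$ with $|X_B\setminus A|\le\delta L^d$. The next lemma holds at every rate.

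**Lemma 5.** *Fix $K$ and $\varepsilon,\delta>0$. For every sufficiently large $L$ there are $S_0$ and $T_0$ with the following property. If $T\ge T_0$ and $q_0$ has cost at most $K$, then for all but $S_0$ sweeps, the expected total variation distance from $q_s^B$ to $\mathcal M_B(\delta)$, averaged over the tiles $B\subseteq W$, is at most $3\varepsilon$.*

*Proof.* **Step 1: few points are uncovered.** A point of $X_B$ not covered by $\mathcal C[B]$ either lies within $R$ of $\partial B$ or belongs to a cluster of diameter greater than $R$. Apply Lemma 4 and Markov's inequality. For large $L$ and $T$, the probability that more than $\delta L^d$ points are uncovered is at most $\varepsilon$, on average over tiles.

**Step 2: the updates change the law little.** Fix a sweep $s$. Let $q_{s,n}$ be the law after its $n$th update, so that $q_{s,N}=q_s$. Put $\Delta_n=\|q_{s,n}-q_{s,n-1}\|$. The update resamples from $\pi$ given the partition of the other points, so
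$$\mathrm{KL}(q_{s,n-1}\|\pi)-\mathrm{KL}(q_{s,n}\|\pi)=\mathrm{KL}(q_{s,n-1}\|q_{s,n})\ge2\Delta_n^2 .$$
The expected decrements, summed over all sweeps, are at most $KT^d$. For all but $S_0$ sweeps, therefore, $\mathbb E\sum_n\Delta_n^2\le KT^d/S_0$. By Cauchy–Schwarz, these sweeps satisfy
$$\mathbb E\sum_n\Delta_n\le C\,T^d\sqrt{K/S_0}.\tag{6}$$

**Step 3: local balance.** Let $\Omega_B$ be the finite set of partitions $\xi$ of subsets of $X_B$ with $\psi(\xi)>0$. Let $q_{s,n}^B$ be the law of $\mathcal C[B]$ under $q_{s,n}$, and put
$$v_B=\sum_{n=1}^N\|q_{s,n}^B-q_{s,n-1}^B\| .$$
Suppose $\xi,\xi'\in\Omega_B$ cover the same set and differ only in the assignment of $x_n$. Summing the update rule over the clusters not contained in $B$ gives
$$q_{s,n}^B(\xi)/\psi(\xi)=q_{s,n}^B(\xi')/\psi(\xi').$$
Hence $q_s^B$ satisfies this equation up to an error of $2v_B/\min_{\Omega_B}\psi$.

By (1), nonempty subsets of a cluster of positive weight have positive weight. Any two elements of $\Omega_B$ that cover the same set are thus joined by at most $2|X_B|$ such moves, passing through a fixed partition into singletons. Summing the errors along these paths gives
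$$\Big\|q_s^B-\sum_A q_s^B(A)\,\pi_A\Big\|\le\kappa_Bv_B,\qquad \kappa_B=4|X_B|\,\frac{\sum_{\Omega_B}\psi}{\min_{\Omega_B}\psi},\tag{7}$$
where $q_s^B(A)$ is the probability that the covered set is $A$. The number $\kappa_B$ is finite and depends only on $X_B$. Call $B$ *tame* if $|X_B|\le n_0$ and $\kappa_B\le n_0$. Choose $n_0$ so that a tile is tame with probability at least $1-\varepsilon$.

**Step 4: bounding $v_B$.** Each point is within distance $R'\ge1$ of at most $C_{R'}$ tiles. These pairs contribute at most $C_{R'}\sum_n\Delta_n$ to $\sum_Bv_B$.

For a more distant tile, updating $x_n$ changes $\mathcal C[B]$ only if, before or after the update, the other points of its cluster form a nonempty subset of $B$. These events are disjoint for different tiles. Let $J_n$ be their union over the distant tame tiles. The total contribution of $x_n$ to those tiles is at most
$$q_{s,n-1}(J_n)+q_{s,n}(J_n)\le\Delta_n+2q_{s,n}(J_n).$$
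The update rule gives $q_{s,n}(J_n)\le\min\{1,F_{R'}(x_n)\}$, where
$$F_{R'}(x)=\frac1{\psi_1(x)}\sum_{\substack{B\text{ tame}\\ \mathrm{dist}(x,B)>R'}}\ \sum_{c\subseteq X_B}\frac{\psi(c\cup\{x\})}{\psi(c)},\qquad\psi_1(x)=\nu\lambda_0(x)+\psi(\{x\}).$$
The inner sum is over unflagged clusters of positive weight.

By (1), each ratio in this sum has integral $(|c|+\alpha)/(1+\beta)$ over $x$. For any tile $B_0$, stationarity then gives $\mathbb E\int_{B_0}\psi_1F_{R'}\,dx\le2^{n_0}(n_0+\alpha)$. So $F_{R'}$ is the tail of a convergent series almost everywhere on $\{\psi_1>0\}$. Off that set, $\lambda$ vanishes almost surely. The Mecke formula, applied given the latent events, and dominated convergence yield
$$\mathbb E\sum_{x\in X_{B_0}}\min\{1,F_{R'}(x)\}=\mathbb E\int_{B_0}\lambda\,\min\{1,F_{R'}\}\,dx\to0\qquad\text{as }R'\to\infty .$$

Choose $R'$ large, and then choose $S_0$ large in (6). This makes $n_0\,\mathbb E[v_B;\ B\text{ tame}]$ at most $\varepsilon$ on average over tiles. The lemma follows from (7), Step 1 and the choice of $n_0$. $\square$

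### B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By (2), whenever $b\supseteq U$ and $b+u\subseteq W$, the laws $\Pi_{U+u}(X_{W'})$ and $\Pi_{U+u}(X)$ are within $2e(U,b)$ in expectation. It therefore suffices to treat $W'=\mathbb R^d$.

(a) Take $\delta$ from Theorem 2, and take $L$ large enough for both that theorem and Lemma 5. If $U+u$ lies in a tile $B$, then (P3) lets us replace $q_s$ by $q_s^B$. By convexity, the bound of Theorem 2 holds uniformly over $\mathcal M_B(\delta)$. So for all but $S_0$ sweeps, the translates inside tiles contribute at most $4\varepsilon$. The other translates make up a fraction $O(1/L+L/T)$. Rescaling $\varepsilon$ gives the claim.

(b) Enumerate the partitions of $X_{U+u}$ as $\xi_{u,1},\xi_{u,2},\dots$. Fix $j$ and set
$$Y_{u,s}=\mathbb I\big[\mathcal C^{(s)}|_{U+u}=\xi_{u,j}\big]-\Pi_{U+u}(X)(\xi_{u,j}),$$
with $Y_{u,s}=0$ if there are fewer than $j$ partitions. For fixed $s$, condition $q_s$ on the values of these indicators for all $u$. There are at most $T^d$ of them, so the conditioning increases the expected relative entropy by at most $T^d\log2$. The conditioned law thus has cost at most $K+1$.

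Apply part (a), with tolerance $\varepsilon'$, to the chain restarted from this law, and let $S_1$ be the resulting constant. For all but $S_1$ values of $s'>s$, we get $T^{-d}\sum_u|\mathbb E\,Y_{u,s}Y_{u,s'}|\le\varepsilon'$. Hence
$$T^{-d}\sum_u\mathbb E\Big(\frac1S\sum_{s\le S}Y_{u,s}\Big)^2\le\varepsilon'+\frac{2S_1+1}{S}.$$
Choose $J$ so that $X_U$ has more than $J$ partitions with probability at most $\varepsilon/2$. Summing over $j\le J$ bounds the error of $\hat q_S$ by
$$\varepsilon/2+J\sqrt{\varepsilon'+(2S_1+1)/S}.$$
This is at most $\varepsilon$ for small $\varepsilon'$ and all large $S$. $\square$

*Proof of Theorem 4.* Let $\bar k=\nu\big(1-(\beta/(1+\beta))^\alpha\big)$ be the rate of latent events that produce at least one point. For a cube $B$ of side $L$, both $k(\eta[B])$ and $k(\eta|_B)$ are Poisson with mean $\bar kL^d+O(L^{d-1})$. By Poisson tail bounds and (P1), Lemma 3 applies to
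$$\mathcal B_L=\big\{A:\ \pi_A\big(|k(\mathcal C)-\bar kL^d|>\varepsilon L^d\big)>\varepsilon\big\}.$$
Take $\delta\le\varepsilon$ from that lemma and apply Lemma 5. Call a tile good if $|k(\mathcal C^{(s)}[B])-\bar kL^d|\le\varepsilon L^d$ and at most $\varepsilon L^d$ of its points are uncovered. For large $L$ and all but $S_0$ sweeps, a tile is good with average probability at least $1-5\varepsilon$.

Every cluster either lies in a tile $B\subseteq W$, or contains an uncovered point of such a tile, or contains a point outside these tiles. A tile that is not good contributes an error of at most $|X_B|+\bar kL^d$. Cauchy–Schwarz now gives $\mathbb E|k(\mathcal C^{(s)})-\bar kT^d|\le C\sqrt\varepsilon\,T^d$ for large $T$. Finally, $\mathbb E|k(\eta|_W)-\bar kT^d|=o(T^d)$. $\square$

### B.4 Initialization and estimated hyperparameters

*Proof of Proposition 1.* The relative entropy of the initial law is $\log\big(\Psi(X_W)/\prod_n\psi_0(x_n)\big)$. Let $M=\mathbb E|\eta[W]|\le CT^d$. The function $e^{-M}\Psi$ is the probability density of $X_W^\circ$. Given the latent events, $X_W$ has density $e^{-\int_W\lambda}\prod_n\lambda(x_n)$. The relative entropy of the second density to the first is nonnegative, so
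$$\mathbb E\log\frac{\Psi(X_W)}{\prod_n\psi_0(x_n)}\le M+\mathbb E\int_W\lambda\log^+\frac{\lambda}{\psi_0}\,dx\le CT^d.\qquad\square$$

Finally, suppose that the sampler uses weights $\hat\psi$ with $|\log(\hat\psi(c)/\psi(c))|\le\epsilon_T|c|$, where $\epsilon_T\to0$. By (1), consistent estimates of $\nu$, $\alpha$, $\beta$ and a positive background level give such weights with probability tending to one.

Relative entropies to $\hat\pi$ and to $\pi$ then differ by at most $2\epsilon_TN$. So Lemma 4 still applies, and Step 2 of Lemma 5 can be run with $\hat\pi$. On tame tiles, $\kappa_B$ and $F_{R'}$ change by at most a factor of two for large $T$, and $\|\hat\pi_A-\pi_A\|\to0$ uniformly. Lemma 5 therefore holds up to an additional $o(1)$, and Theorems 3 and 4 follow as before.

## References

1. J. Neyman and E. L. Scott. Statistical approach to problems of cosmology. *J. R. Stat. Soc. B*, 20, 1958.
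2. Y. Wang, A. Degleris, A. Williams and S. W. Linderman. Spatiotemporal clustering with Neyman-Scott processes via connections to Bayesian nonparametric mixture models. *J. Amer. Statist. Assoc.*, 119, 2024. arXiv:2201.05044.
3. R. M. Neal. Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.*, 9, 2000.
4. P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20, 2015.
5. J. Møller. Shot noise Cox processes. *Adv. Appl. Probab.*, 35, 2003.
6. M. N. M. van Lieshout and C. Lu. Bayesian inference of the latent states in independent cluster processes. arXiv:2612.32146, 2026.
7. C. Tosh and S. Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*, 2014.
8. F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, 52, 2024.
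9. A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields*, 181, 2021.
10. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.
11. Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35, 1975.
12. M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130, 1990.
13. P. Dario, M. Harel and R. Peled. Quantitative disorder effects in low-dimensional spin systems. *Comm. Math. Phys.*, 405, 2024.
14. S. Franz and G. Parisi. Universality classes of critical points in constrained glasses. *J. Stat. Mech.*, 2013.
15. R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 23, 1971.
16. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.
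17. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
18. D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes, Volume I*. Springer, second edition, 2003.
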